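# Mixing Is a Computational Assumption in Online Control of Population Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for online control of a population over $d$ categories compare the controller with linear policies that mix in time $\tau$, and they degrade polynomially in $\tau$. We show that the role of this assumption is computational. Consider a system that forgets past controls in bounded time, such as one in which a constant fraction of the population is treated in each round. We prove that the optimal regret over $T$ rounds against *all* linear policies, mixing or not, is $\tilde\Theta(\sqrt{dT})$. In polynomial time we obtain $\tilde O(\sqrt{d\min\{\tau,d\}T})$, and in particular $\tilde O(d\sqrt T)$ with no mixing assumption. The main tool is a semidefinite relaxation of the powers of a Markov chain. Under the planted clique conjecture, the extra factor $\sqrt\tau$ is necessary in polynomial time for every $\tau\le d^{2/3-\varepsilon}$, up to logarithms. For larger $\tau$ we give matching evidence from low-degree polynomials. Both guarantees against all linear policies extend to partial observations.

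## 1 Introduction

Many interventions move a population through a sequence of stages. Patients pass through a course of treatment, and land is rotated among crops. Under such a policy the present composition of the population can depend on its composition long ago.

Golowich, Hazan, Lu, Rohatgi and Sun (2024) introduced a model for controlling populations under adversarial shocks and costs. The state $x_t$ is a distribution over $d$ categories. The control $u_t$ is a nonnegative vector whose mass is the fraction of the population that is treated. The dynamics are

$$x_{t+1}=(1-\gamma_t)\big[(1-\|u_t\|_1)Ax_t+Bu_t\big]+\gamma_tw_t .\tag{1}$$

Their regret bound is $\tilde O(\tau^{7/2}\sqrt{dT})$ against linear policies whose closed loop, viewed as a Markov chain, mixes in time $\tau$. It says little about long staged programs, and nothing about periodic schedules or policies that keep two subpopulations apart.

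**What is mixing needed for?** The mixing assumption does two jobs. It limits how long the *system* remembers the learner's mistakes, and it limits how long the *comparator* remembers past shocks. The first job is essential: Golowich et al. prove linear regret for a system in which a mistake takes order $T$ rounds to undo. That example does not address the second job.

We separate the two. We measure the memory of the system by a parameter $\kappa$ that involves no comparator (Definition 6). For example, $\kappa\le10$ if at least a tenth of the population is treated in each round, whatever $A$ and $B$ are. We then ask what it costs to compete with policies that mix slowly or not at all. The answer depends on whether the controller must run in polynomial time.

### 1.1 Our Results

**Mixing is statistically unnecessary.** Up to logarithms, all linear policies together are no harder to compete with than those that mix in two steps.

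**Theorem 1** (Informal version of Theorem 10(a))**.** *There is a controller with regret $\tilde O(\sqrt{\kappa dT})$ against all linear policies. The dependence on $d$ and $T$ is optimal up to logarithms.*

**Efficient control without mixing.** The controller of Theorem 1 takes exponential time. A semidefinite relaxation gives a polynomial-time controller at the price of a factor $\sqrt d$. It needs no spectral gap, reversibility or diagonalizability.

**Theorem 2** (Informal version of Theorem 10(b,c))**.** *In polynomial time, one can achieve regret $\tilde O(d\sqrt{\kappa T})$ against all linear policies, and $\tilde O(\sqrt{\kappa d\min\{\tau,d\}T})$ against those that mix in time $\tau$.*

Against $\tau$-mixing policies one may always take $\kappa\le3\tau$ (Lemma 7). Thus these results apply to every system covered by the earlier analysis.

**Mixing is computationally necessary.** The gap between Theorems 1 and 2 is inherent, even for known dynamics, linear costs and $\kappa=1$.

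**Theorem 3** (Informal version of Theorem 12)**.** *Under the planted clique conjecture, for $\tau\le d^{2/3-\varepsilon}$ and $d\tau\le T\le\mathrm{poly}(d)$, every polynomial-time controller has regret $\tilde\Omega(\sqrt{\tau dT})$ against the $\tau$-mixing linear policies.*

The table summarizes the rates for bounded $\kappa$, omitting logarithms.

| Comparators | Minimax regret | Polynomial time: upper bound | Polynomial time: planted clique lower bound |
|---|---|---|---|
| $\tau$-mixing, $2\le\tau\le d^{2/3-\varepsilon}$ | $\sqrt{dT}$ | $\sqrt{\tau dT}$ | $\sqrt{\tau dT}$ |
| all linear policies | $\sqrt{dT}$ | $d\sqrt T$ | $d^{5/6-\varepsilon}\sqrt T$ |

We do not close the gap in the last row under planted clique. Theorem 13 gives evidence that the upper bound is tight for every $\tau$. Improving it by a power of $d$ would solve a synchronization problem in a regime where polynomials of degree $d^{\Omega(1)}$ provably fail.

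### 1.2 Related work

**Online control of populations.** The model is due to Golowich et al. (2024), who build on the disturbance-action method of Agarwal et al. (2019). Lu, Sun and Zhang (2025) treat partial observations and obtain $\tilde O(\tau^4d^{6.5}\sqrt T)$ against $\tau$-mixing output-feedback policies. Corollary 11 improves this to $\tilde O(d\sqrt{\kappa T})$ and removes the mixing assumption.

**Comparators with long memory.** Brahmbhatt et al. (2025) compress long responses with spectral filters. They assume a real, diagonalizable closed loop, and their regret is polynomial in the inverse stability margin.

Closest to our upper bounds is Xu (2026), who reduces control of unconstrained linear systems to online learning with switching costs. That work separates the cost of recovering from a mistake from the complexity of the comparator class. It also observes, by an inefficient covering argument, that slowly decaying comparators need not increase regret. In our model a cover of the policy class has logarithmic size $\tilde\Theta(d^2)$, which gives regret $\tilde O(d\sqrt T)$ in exponential time. Theorem 1 improves that rate, and Theorem 2 attains it in polynomial time.

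Our reduction to online learning (Lemma 15) is of the same kind as Xu's. It combines system responses (Wang, Matni and Doyle, 2019), online learning with memory (Anava, Hazan and Mannor, 2015) and rarely switching experts (Geulen, Vöcking and Winkler, 2010). The new ingredients are the two convex relaxations in Lemmas 16 and 18.

**Computational gaps in online learning.** Embedding a matrix class in the semidefinite cone and regularizing by matrix entropy is the method of Hazan, Kale and Shalev-Shwartz (2012). Awasthi et al. (2015) prove tight planted clique lower bounds for online local learning. Assos, Brahmbhatt and Hazan (2026) use hypergraphic planted clique for a tracking problem. We know of no earlier gap of this kind in population control.

Our reduction uses rejection sampling and Gaussian cloning (Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018). It also hides one clique among others planted by the reduction, as in Kothari et al. (2023). The low-degree calculation applies the method of Schramm and Wein (2022) to a variant of multi-frequency synchronization. Related lower bounds appear in Kireeva, Bandeira and Kunisky (2024) and Li (2026).

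## 2 Definitions and setup

**Notation.** Let $\Delta^d$ be the probability simplex and $\mathbb S^d$ the set of column-stochastic $d\times d$ matrices. For a matrix $M$, $\|M\|$ is the largest $\ell_1$ norm of a column. For $M\in\mathbb S^d$ let
$$\delta(M)=\tfrac12\max_{j,j'}\|M(e_j-e_{j'})\|_1 .$$
This is the $\ell_1$ operator norm of $M$ on vectors with zero sum, so it is submultiplicative. Throughout, $d,T\ge2$.

### 2.1 Dynamical systems

**Definition 4** (Simplex LDS; Golowich et al., 2024)**.** A system is given by known matrices $A,B\in\mathbb S^d$ and a known interval of *strengths* $[\underline\alpha,\overline\alpha]\subseteq[0,1]$. The valid controls are $u=\alpha v$ with $\alpha\in[\underline\alpha,\overline\alpha]$ and $v\in\Delta^d$. An adversary fixes in advance $x_1\in\Delta^d$, perturbations $(\gamma_t,w_t)\in[0,1]\times\Delta^d$, and costs $c_t$. In round $t$ the controller sees $x_t$, plays $u_t$ and pays $c_t(x_t,u_t)$. It then sees $c_t$, $\gamma_t$ and the next state (1), from which it recovers $\gamma_tw_t$.

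**Assumption 1.** Each $c_t$ is convex, and $|c_t(x,u)-c_t(x',u')|\le L(\|x-x'\|_1+\|u-u'\|_1)$.

Polynomial time means time $\mathrm{poly}(d,T)$, with value and subgradient oracles for the costs.

### 2.2 Comparator classes and system memory

For $P\in\mathbb S^d$ with a unique stationary distribution $\pi$, let $t^{\rm mix}(P)$ be the least $t$ with $\max_j\|P^te_j-\pi\|_1\le1/4$. It is infinite if there is no such $t$ or if $\pi$ is not unique. Note that $t^{\rm mix}(P)\le\tau$ implies $\delta(P^\tau)\le1/4$.

**Definition 5** (Linear policies)**.** A *linear policy* is a pair $(\alpha,K)\in[\underline\alpha,\overline\alpha]\times\mathbb S^d$. It plays $u=\alpha Kx$, and its *closed loop* is $P=(1-\alpha)A+\alpha BK$. We write $\mathcal K_\infty$ for the class of all linear policies. For an integer $\tau$, we write $\mathcal K_\tau$ for those with $t^{\rm mix}(P)\le\tau$.

Let $(x_t^\pi,u_t^\pi)$ be the trajectory of a policy $\pi$ under the same perturbations. For a nonempty class $\mathcal K$, define
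$$\mathbf{regret}_{\mathcal K}=\sum_{t=1}^Tc_t(x_t,u_t)-\inf_{\pi\in\mathcal K}\sum_{t=1}^Tc_t(x_t^\pi,u_t^\pi).$$

**Definition 6** (Memory)**.** The *memory* of the system is $\kappa=\sum_{i=0}^{T-1}(1-\underline\alpha)^i\,\delta(A^i)\in[1,T]$.

**Lemma 7.** *We have $\kappa\le\min\{1/\underline\alpha,\ \frac43t^{\rm mix}(A)\}$. If $\mathcal K_\tau\neq\emptyset$, then $\underline\alpha$ can be raised to an explicit value, without changing $\mathcal K_\tau$, so that $\kappa\le3\tau$.*

The linear-regret example of Golowich et al. has $A=I$ and $\underline\alpha=0$, so its memory is $T$.

## 3 Online Algorithm and Theoretical Guarantees

**Parametrization of policies.** Split the population according to how long ago it entered the system:
$$\xi_{1,0}=x_1,\qquad \xi_{t+1,0}=\gamma_tw_t,\qquad \xi_{t+1,i+1}=(1-\gamma_t)\xi_{t,i}.$$
The vectors $\xi_{t,0},\dots,\xi_{t,t-1}$ are nonnegative, have total mass one, and are known at time $t$. Under a linear policy with closed loop $P$, the state is $\sum_iP^i\xi_{t,i}$. The object to be learned is therefore the whole sequence of powers of $P$.

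**Definition 8** (Responses)**.** A *response* is a sequence $Z=(M_i,M_i')_{0\le i<T}$ of pairs of matrices in $\mathbb S^d$. Set
$$x_t(Z)=\sum_{i<t}M_i\xi_{t,i},\qquad v_t(Z)=\sum_{i<t}M'_i\xi_{t,i}.$$
We use the norm $\|Z\|=\max_i\max\{\|M_i\|,\|M_i'\|\}$. The response of a policy $(\alpha,K)$ is $(P^i,KP^i)_{i<T}$. A response is *$\alpha$-consistent* if
$$\|M_0-I\|\le 4/T\quad\text{and}\quad\|M_{i+1}-(1-\alpha)AM_i-\alpha BM_i'\|\le4/T\quad\text{for all } i<T-1 .$$

The responses of linear policies form a nonconvex set. The set of all responses is convex, but it is too large to learn. We need something in between.

**Definition 9** (Lifts)**.** A *lift of size $\rho$* consists of a compact convex set $\Omega$, an affine map $\Phi$ from $\Omega$ to responses, and a continuous function $R:\Omega\to\mathbb R$ with $\max R-\min R\le\rho$. We require that, for all $s\in[0,1]$,
$$R(s\omega+(1-s)\omega')\le sR(\omega)+(1-s)R(\omega')-\tfrac{s(1-s)}2\|\Phi\omega-\Phi\omega'\|^2 .\tag{2}$$
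The lift *covers* $\mathcal K$ if the response of each policy in $\mathcal K$ is within $1/T$ of $\Phi(\Omega)$.

**Loss functions.** For each strength $\alpha$ let $\ell_t^\alpha(Z)=c_t(x_t(Z),\alpha v_t(Z))$. This function of $Z$ is convex and $2L$-Lipschitz.

**Algorithm description.** The controller runs follow-the-regularized-leader over the lift for each strength on a grid. It selects among the strengths by exponential weights, switching rarely.

> **Algorithm 1: Lifted response controller**
>
> **Input:** the system, $T$, $L$, and a lift $(\Omega,\Phi,R)$ of size $\rho$.
>
> Set $\eta=\sqrt{\rho/(\kappa T)}/L$ and $\eta'=\sqrt{\ln(T+1)/(\kappa T)}$. Let $\Omega_\alpha=\{\omega:\Phi\omega\text{ is }\alpha\text{-consistent}\}$. Let $\mathcal A$ be the set of strengths $\alpha\in\underline\alpha+\mathbb Z/T$ with $\Omega_\alpha\ne\emptyset$.
>
> For $t=1,\dots,T$:
>
> 1. For each $\alpha\in\mathcal A$, let $Z_t^\alpha=\Phi\omega$, where $\omega$ minimizes $R(\omega)+\eta\sum_{s<t}\ell^\alpha_s(\Phi\omega)$ over $\Omega_\alpha$.
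> 2. Let $q_t(\alpha)\propto\exp\big(-\frac{\eta'}{4L}\sum_{s<t}\ell_s^\alpha(Z_s^\alpha)\big)$.
> 3. If $t=1$, draw $\alpha_1\sim q_1$. Otherwise keep $\alpha_t=\alpha_{t-1}$ with probability $e^{-\eta'}$, and with the remaining probability draw $\alpha_t$ proportionally to $q_t-e^{-\eta'}q_{t-1}$.
> 4. Play $u_t=\alpha_tv_t(Z_t^{\alpha_t})$.

**Main guarantee and proof overview.**

**Theorem 10.** *Under Assumption 1, Algorithm 1 with a suitable lift achieves each of the following.*

*(a)* $\ \mathbb E\,\mathbf{regret}_{\mathcal K_\infty}=O\big(L\sqrt{\kappa dT\log d\,\log T}\big)$.

*(b)* $\ \mathbb E\,\mathbf{regret}_{\mathcal K_\infty}=O\big(Ld\sqrt{\kappa T\log(dT)\log T}\big)$, *in polynomial time.*

*(c)* $\ \mathbb E\,\mathbf{regret}_{\mathcal K_\tau}=O\big(L\sqrt{\kappa\tau dT\log d\,\log T}\big)$, *in polynomial time.*

*If $\underline\alpha=\overline\alpha$, the controllers are deterministic.*

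A lift of size $\rho$ gives regret about $L\sqrt{\kappa\rho T}$, so the task is to find small lifts. For (a), we show that the first $T$ powers of any Markov chain are jointly an average of compositions of $\lceil\log_2T\rceil$ deterministic maps. For (b), we average the identity $P^i=P^{i-r}P^r$ over $r$ and take a Fourier transform in $i$. This gives a semidefinite representation of trace $O(d)$ at each dyadic scale of $i$. Part (c) uses truncation and entropy, as Golowich et al. do.

**Corollary 11** (Partial observations)**.** *Let $\underline\alpha=\overline\alpha=\alpha$. Suppose the controller sees $y_t=Cx_t$ in place of $x_t$, where $C$ is a known column-stochastic matrix with at most $d$ rows. Suppose the costs are convex $L$-Lipschitz functions of $(y_t,u_t)$. Then (a) and (b) hold against all policies $u=\alpha Ky$ with $K$ column-stochastic.*

**Lower bounds.** Our computational lower bounds use the system $A=B=I$ with $\underline\alpha=\overline\alpha=1$. It has memory $\kappa=1$, and its dynamics are
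$$x_{t+1}=(1-\gamma_t)u_t+\gamma_tw_t.\tag{3}$$
For a given controller, let $\mathrm{Reg}(d,\tau,T)$ be its worst-case expected regret on (3) against $\mathcal K_\tau$, over $1$-Lipschitz linear costs.

**Planted clique conjecture.** Let $G(N,\frac12,k)$ be obtained from $G(N,\frac12)$ by planting a clique that contains each vertex independently with probability $k/N$. For every $\varepsilon>0$ and every sequence $k\le N^{1/2-\varepsilon}$, each randomized polynomial-time test that is given $k$ distinguishes the two distributions with advantage $o(1)$.

**Theorem 12.** *Assume the planted clique conjecture and fix $\varepsilon>0$. Let $\tau=\tau(d)$ and $T=T(d)$ satisfy $\ln^2d\le\tau\le d^{2/3-\varepsilon}$ and $d\tau\le T\le d^{O(1)}$. For every polynomial-time controller and all large $d$,*
$$\mathrm{Reg}(d,\tau,T)\ge c\sqrt{\tau dT/\ln d},$$
*where $c>0$ is a universal constant.*

The next theorem is unconditional. It concerns the *synchronization problem* of Appendix C.3, in which hidden positions on cycles must be matched from Gaussian observations of signal strength $\lambda$. An estimator's *score* is its probability of naming a correct match.

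**Theorem 13.** *Fix $\varepsilon>0$. Let $d$ be large, $6\le\tau\le\infty$ and $T\ge d\min\{\tau,d\}$. There is a synchronization problem with $\lambda=1050\,d^{-\varepsilon}$ for which both of the following hold.*

*(a) A controller with $\mathrm{Reg}(d,\tau,T)\le d^{-\varepsilon}\sqrt{d\min\{\tau,d\}T}$ yields, with polynomial overhead, an estimator with score at least $1/50$.*

*(b) Every normalized polynomial estimator of degree at most $d^{\varepsilon/5}$ has score $O(d^{-1/2})$.*

Two elementary bounds hold regardless of running time.

**Proposition 14.** *(a) For $T\ge d\ge3$, every controller has $\mathrm{Reg}(d,2,T)=\Omega(\sqrt{dT})$.*

*(b) There is a system with $d=2$, strengths $[1/2,1]$ and $\mathcal K_\infty=\mathcal K_3$ on which every deterministic controller has regret at least $\lfloor T/3\rfloor/16$, with $L=1$.*

Part (a) supplies the range $2\le\tau<\ln^2d$ of Theorem 3. Part (b) explains why Algorithm 1 randomizes over strengths. It also shows that Theorem 7 of Golowich et al. should be read with $\underline\alpha=\overline\alpha$: their controller is deterministic, and its losses need not be convex when the strength varies. We do not use that theorem.

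## Appendix A. Additional preliminaries

*Proof of Lemma 7.* The first claim follows from $\delta(A^i)\le4^{-\lfloor i/t^{\rm mix}(A)\rfloor}\le1$.

For the second, take a policy in $\mathcal K_\tau$ with strength $\alpha$ and closed loop $P$, and put $\beta=(1-\alpha)^\tau$. The matrix $P^\tau-\beta A^\tau$ is nonnegative with column sums $1-\beta$. Hence
$$\beta\,\delta(A^\tau)\le\min\{\beta,\ \tfrac14+1-\beta\}\le\tfrac58 .$$
Raise $\underline\alpha$ to the least $a\in[\underline\alpha,1]$ with $(1-a)^\tau\delta(A^\tau)\le5/8$. This excludes no policy of $\mathcal K_\tau$. By submultiplicativity, the memory is now at most $\tau/(1-5/8)\le3\tau$. ∎

## Appendix B. Proof of Theorem 10

**Overview.** Section B.1 bounds the regret in terms of the size of the lift. Sections B.2 and B.3 construct lifts that cover every linear policy. Section B.4 completes the proofs.

### B.1 From lifts to regret

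**Lemma 15.** *If a lift of size $\rho$ covers $\mathcal K$, then Algorithm 1 has $\mathbb E\,\mathbf{regret}_{\mathcal K}=O\big(L\sqrt{\kappa T(\rho+\log T)}\big)$.*

*Proof.* **The comparator.** Fix a policy in $\mathcal K$ with strength $\alpha^\star$. Choose $Z\in\Phi(\Omega)$ within $1/T$ of its response, and a grid strength $\alpha$ within $1/T$ of $\alpha^\star$. The policy's response satisfies the consistency equations for $\alpha^\star$ exactly. Each of the two replacements adds an error of at most $2/T$. So $Z$ is $\alpha$-consistent and $\alpha\in\mathcal A$. By Assumption 1, $\sum_t\ell_t^\alpha(Z)$ exceeds the cost of the policy by at most $3L$.

**A fixed strength.** Apply (2) to the objectives of rounds $t$ and $t+1$ at their minimizers, and add the two inequalities. This gives
$$\|Z_t^\alpha-Z_{t+1}^\alpha\|^2\le\eta\big(\ell^\alpha_t(Z_t^\alpha)-\ell^\alpha_t(Z^\alpha_{t+1})\big).$$
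Thus $\|Z_t^\alpha-Z^\alpha_{t+1}\|\le2\eta L$, and this holds for every strength in $\mathcal A$. The be-the-leader inequality then gives
$$\sum_t\ell_t^\alpha(Z_t^\alpha)-\sum_t\ell_t^\alpha(Z)\le\rho/\eta+4\eta L^2T .$$

**Choosing the strength.** The numbers $\ell_t^\alpha(Z_t^\alpha)$ do not depend on the controller's random choices. Within a round they differ by at most $4L$. Hence $q_t\ge e^{-\eta'}q_{t-1}$, so step 3 is well defined and $\alpha_t\sim q_t$. The number $S$ of switches has $\mathbb ES\le\eta'T$. Write $Z_t=Z_t^{\alpha_t}$. The usual bound for exponential weights over at most $T+1$ experts is
$$\mathbb E\sum_t\ell_t^{\alpha_t}(Z_t)-\sum_t\ell_t^\alpha(Z_t^\alpha)\le4L\big(\ln(T+1)/\eta'+\eta'T/8\big).$$

**The actual state.** Let $r_t=x_t-x_t(Z_t)$. Define $f_1=r_1$, and define $f_{t+1}$ by
$$r_{t+1}=(1-\gamma_t)(1-\alpha_t)Ar_t+f_{t+1}.$$
All these vectors have zero sum. By consistency, $\|f_1\|_1\le4/T$. Also by consistency, one step of (1) from $x_t(Z_t)$ with control $u_t$ ends within $4/T$ of $x_{t+1}(Z_t)$. Therefore
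$$\|f_{t+1}\|_1\le4/T+\|Z_t-Z_{t+1}\|\le4/T+2\eta L+2\cdot\mathbf 1[\alpha_{t+1}\ne\alpha_t].$$
Unrolling the recursion gives $\|r_t\|_1\le\sum_{s\le t}(1-\underline\alpha)^{t-s}\delta(A^{t-s})\|f_s\|_1$. It follows that
$$\sum_t\big(c_t(x_t,u_t)-\ell_t^{\alpha_t}(Z_t)\big)\le L\sum_t\|r_t\|_1\le L\kappa(4+2\eta LT+2S).$$
Add the four bounds, take expectations, substitute $\eta$ and $\eta'$, and use $1\le\kappa\le T$. ∎

### B.2 A lift of nearly linear size

The first lift is a randomized form of repeated squaring.

**Lemma 16.** *There is a lift of size $O(d\log d\,\log T)$ whose image contains $(P^i,KP^i)_{i<T}$ for all $P,K\in\mathbb S^d$.*

*Proof.* Let $m=\lceil\log_2T\rceil$. Let $\mathcal F$ be the set of tuples $(F_*,F_0,\dots,F_{m-1})$ of zero-one matrices in $\mathbb S^d$. Then $|\mathcal F|=d^{\,d(m+1)}$. A tuple defines a response as follows: if $i$ has binary expansion $\sum_kb_k2^k$, put
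$$M_i=F_{m-1}^{b_{m-1}}\cdots F_0^{b_0},\qquad M_i'=F_*M_i .$$
Let $\Omega$ be the set of distributions on $\mathcal F$. Let $\Phi\omega$ be the mean response under $\omega$, and let $R$ be negative entropy. The range of $R$ is $\ln|\mathcal F|$. Negative entropy is $1$-strongly convex in $\ell_1$, and $\|\Phi\omega-\Phi\omega'\|\le\|\omega-\omega'\|_1$. So (2) holds.

Every stochastic matrix is the mean of a random zero-one stochastic matrix, obtained by sampling from each column. Draw $F_*,F_0,\dots,F_{m-1}$ independently with $\mathbb EF_*=K$ and $\mathbb EF_k=P^{2^k}$. No factor occurs twice in any of the products above. Hence $\mathbb EM_i=P^i$ and $\mathbb EM_i'=KP^i$ for every $i<T$. ∎

### B.3 A semidefinite lift

We first treat the indices $n-1\le i\le2n-2$ for a fixed $n\ge1$. Put $q=2n$ and $\zeta=e^{2\pi\sqrt{-1}/q}$.

Consider block-diagonal matrices $\Sigma=\bigoplus_{\theta=0}^{q-1}\Sigma_\theta$, where each $\Sigma_\theta$ is Hermitian of order $2d$ with $d\times d$ blocks $\Sigma_\theta^{11},\Sigma_\theta^{12},\Sigma_\theta^{21},\Sigma_\theta^{22}$. Let $\mathcal S_n$ be the set of such $\Sigma$ that satisfy
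$$\Sigma\succeq0,\qquad \sum_\theta\Sigma_\theta^{11}\preceq\mathrm{diag}(y)\ \text{ for some }y\in d\cdot\Delta^d,\qquad \sum_\theta(\Sigma_\theta^{22})_{jj}\le1\ \text{ for all }j.\tag{4}$$
This set is compact and convex, and its elements have trace at most $2d$. Define
$$\Psi_i(\Sigma)=2\,\mathrm{Re}\sum_\theta\zeta^{i\theta}\Sigma_\theta^{12},\qquad R_n(\Sigma)=2d\,\mathrm{tr}(\Sigma\ln\Sigma).$$

**Lemma 17.** *(a) For all $P,K\in\mathbb S^d$, some $\Sigma\in\mathcal S_n$ has $\Psi_i(\Sigma)=KP^i$ for all $n-1\le i\le2n-2$.*

*(b) On $\mathcal S_n$, the function $R_n$ has range $O(d^2\log(dn))$ and is $1$-strongly convex with respect to the seminorm $\max_i\|\Psi_i(\cdot)\|$.*

*Proof.* (a) Set
$$U_\theta=\frac1q\sum_{s=0}^{q-1}\zeta^{-s\theta}KP^s,\qquad V_\theta=\frac1q\sum_{r=0}^{n-1}\zeta^{-r\theta}P^r,\qquad \Sigma_\theta=\begin{pmatrix}U_\theta\\V_\theta^*\end{pmatrix}\begin{pmatrix}U_\theta\\V_\theta^*\end{pmatrix}^{*}.$$
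For $i$ in the stated range and $0\le r<n$, we have $0\le i-r<q$. So the congruence $s+r\equiv i \pmod q$ forces $s=i-r$, and
$$\sum_\theta\zeta^{i\theta}U_\theta V_\theta=\frac1q\sum_{r<n}KP^{i-r}P^r=\tfrac12KP^i .$$

It remains to check (4). A probability vector $p$ satisfies $pp^\top\preceq\mathrm{diag}(p)$ by Jensen's inequality. Summing over columns gives $MM^\top\preceq\mathrm{diag}(M\mathbf 1)$ for $M\in\mathbb S^d$. By Parseval's identity,
$$\sum_\theta U_\theta U_\theta^*=\frac1q\sum_{s<q}(KP^s)(KP^s)^\top\preceq\mathrm{diag}\Big(\frac1q\sum_{s<q}KP^s\mathbf 1\Big).$$
The vector on the right lies in $d\cdot\Delta^d$. Likewise $\sum_\theta V_\theta^*V_\theta=\frac1q\sum_{r<n}(P^r)^\top P^r$, whose diagonal entries are at most $1/2$.

(b) The matrix $\Sigma$ has order $4dn$ and trace at most $2d$. Hence
$$-1-2d\ln(4dn)\le\mathrm{tr}(\Sigma\ln\Sigma)\le2d\ln(2d),$$
which gives the range.

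The set $\mathcal S_n$ contains a positive multiple of the identity, so its positive definite elements are dense. By continuity it suffices to bound the Hessian at such an element $\Sigma$. Work in an eigenbasis of $\Sigma$, with eigenvalues $\mu_a$. The second derivative of $\mathrm{tr}(\Sigma\ln\Sigma)$ in a Hermitian direction $\Xi$ is
$$h(\Xi)=\sum_{a,b}|\Xi_{ab}|^2\,\frac{\ln\mu_a-\ln\mu_b}{\mu_a-\mu_b}\ \ge\ \sum_{a,b}\frac{2|\Xi_{ab}|^2}{\mu_a+\mu_b}.$$
The quotient is read as $1/\mu_a$ when $\mu_a=\mu_b$. The inequality holds because the logarithmic mean is at most the arithmetic mean. By Cauchy–Schwarz, every Hermitian $G$ satisfies
$$(\mathrm{tr}\,G\Xi)^2\le h(\Xi)\sum_{a,b}|G_{ab}|^2\,\frac{\mu_a+\mu_b}2=h(\Xi)\,\mathrm{tr}(\Sigma G^2).$$

Given $i$, $j$ and $g\in\{\pm1\}^d$, take $G=\bigoplus_\theta G_\theta$ with
$$G_\theta=\begin{pmatrix}0&\zeta^{-i\theta}ge_j^\top\\ \zeta^{i\theta}e_jg^\top&0\end{pmatrix},\qquad\text{so that}\qquad G_\theta^2=\begin{pmatrix}gg^\top&0\\0&d\,e_je_j^\top\end{pmatrix}.$$
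Then $\mathrm{tr}\,G\Xi=g^\top\Psi_i(\Xi)e_j$. By (4), $\mathrm{tr}(\Sigma G^2)\le g^\top\mathrm{diag}(y)g+d=2d$. Maximizing over $i$, $j$ and $g$ gives $2d\,h(\Xi)\ge\max_i\|\Psi_i(\Xi)\|^2$. ∎

**Lemma 18.** *There is a lift of size $O(d^2\log(dT)\log T)$ whose image contains $(P^i,KP^i)_{i<T}$ for all $P,K\in\mathbb S^d$. Its domain has a semidefinite description of size $\mathrm{poly}(d,T)$.*

*Proof.* Let $n$ range over the powers of two that are at most $T$. The intervals $[n-1,2n-2]$ are disjoint and cover $\{0,\dots,T-1\}$. For each $n$ take two variables $\Sigma^{(n)},\Sigma'^{(n)}\in\mathcal S_n$. For $i<T$ in the interval of $n$, set $M_i=\Psi_i(\Sigma^{(n)})$ and $M_i'=\Psi_i(\Sigma'^{(n)})$. Impose the linear constraints $M_i,M_i'\in\mathbb S^d$. Let $R$ be the sum of the functions $R_n$ over all these variables.

Lemma 17(b) gives (2) and the size. Lemma 17(a), applied with $I$ and with $K$, gives the inclusion. ∎

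### B.4 Completing the proofs

*Proof of Theorem 10.* Parts (a) and (b) follow from Lemma 15 with Lemmas 16 and 18 respectively.

For (c), let $H=\min\{T-1,\tau\lceil\log_2T\rceil\}$ and $\Omega=(\mathbb S^d\times\mathbb S^d)^{H+1}$. Let $\Phi$ extend a sequence by repeating its last pair. Let $R$ be the sum of the negative entropies of all columns. This is a lift of size $2(H+1)d\ln d$. For a policy in $\mathcal K_\tau$ and $H<i<T$,
$$\|P^i-P^H\|\le2\delta(P^H)\le2/T^2\le1/T,$$
and multiplying by $K$ does not increase the norm. So the lift covers $\mathcal K_\tau$, and Lemma 15 applies.

In (b) and (c), each round solves at most $T+1$ convex programs of polynomial size with linear and semidefinite constraints. If $\underline\alpha=\overline\alpha$, then $\mathcal A$ is a singleton and no randomness is used. ∎

As is customary, the analysis is written for exact minimizers. At finite precision, one slightly relaxes the constraints, extends the costs to convex Lipschitz functions on the whole space, solves by the ellipsoid method, and rounds the control to a valid one. By (2), an objective error $\epsilon$ moves the response by at most $\sqrt{2\epsilon}$. Inverse-polynomial accuracy therefore changes the regret by $O(L)$.

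*Proof of Corollary 11.* We use the uncontrolled outputs of Simchowitz, Singh and Hazan (2020). Put $\bar A=(1-\alpha)A$ and $\Gamma_{t,k}=\prod_{s=t-k}^{t-1}(1-\gamma_s)$. Unrolling (1) shows that the controller can compute
$$o_t:=\sum_{i<t}C\bar A^i\xi_{t,i}=y_t-\sum_{k=1}^{t-1}\Gamma_{t,k}\,C\bar A^{k-1}Bu_{t-k}.$$
Call a matrix sequence $(Y_i)_{i<T}$ *observable* if $Y_i=\sum_{k\le i}Q_kC\bar A^{i-k}$ for some matrices $Q_k$. Observable sequences form an explicit linear subspace. Since $\xi_{t,i+k}=\Gamma_{t,k}\xi_{t-k,i}$, each of them satisfies
$$\sum_{i<t}Y_i\xi_{t,i}=\sum_{k<t}\Gamma_{t,k}Q_ko_{t-k}.$$

Restrict the lift of Lemma 16 or 18 by requiring $(CM_i)_i$ and $(M_i')_i$ to be observable. The controller can then compute $Cx_t(Z)$ and $v_t(Z)$, and hence the losses. So it can run Algorithm 1.

The policy $u=\alpha Ky$ is the linear policy $(\alpha,KC)$. Its closed loop satisfies
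$$P^i=\bar A^i+\sum_{k=1}^i\alpha P^{k-1}BK\,C\bar A^{i-k}.$$
Thus $(CP^i)_i$ and $(KCP^i)_i$ are observable. The restricted lift still covers these policies, and Lemma 15 applies. ∎

The same proof applies if the costs are Lipschitz in the normalized control $v_t$, which is the convention of Lu, Sun and Zhang.

## Appendix C. Proof of Lower Bounds

The hard comparator sends each of $n$ source states onto a hidden cycle of length $\ell$. It is specified by $O(n\log n)$ bits, yet it predicts which state is rewarded for about $n\ell$ pairs of a source and a delay. Section C.1 shows that a controller with low regret must make many of these predictions correctly. Sections C.2 and C.3 give two distributions on which that is hard.

### C.1 From control to estimation

Let $\ell\ge2$ and $W\ge1$ be integers. Put $n=W\ell$ and assume $3n+1\le d$. Reserve disjoint sets of states: $n$ *sources* $J$, $n$ *targets* $V$, $n$ *spare* states, and a *sink* $\bot$.

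The set of *labels* is $\Lambda=[W]\times\mathbb Z_\ell$. For $z=(c,p)$ write $z+i=(c,p+i)$. A *labelling* assigns a random set $\Lambda_s\subseteq\Lambda$ to each $s\in J\cup V$. It is *admissible* if:

- the labels of the sources are independent of the labels of the targets;
- $\Pr[\Lambda_j\ne\emptyset]\ge0.6$ for every $j\in J$;
- $\Pr[\Lambda_a=\{z\}\text{ for some }a\in V]\ge0.3$ for every $z\in\Lambda$.

For a triple $\mathsf e=(j,i,a)\in J\times[\ell]\times V$, put
$$X_{\mathsf e}=\mathbf 1[\,z+i\in\Lambda_a\text{ for some }z\in\Lambda_j\,].$$
An *estimator* observes $Y\sim\mathcal N(\lambda X,I)$ and outputs weights $\hat u_{\mathsf e}\ge0$ with $\sum_a\hat u_{j,i,a}\le1$ for each $(j,i)$. Its *score* is $\frac1{n\ell}\mathbb E\sum_{\mathsf e}\hat u_{\mathsf e}X_{\mathsf e}$.

**Lemma 19.** *Let the labelling be admissible, and let $0<\lambda\le1$, $\tau\ge3\ell$ and $T\ge n\ell$. Suppose a controller has $\mathrm{Reg}(d,\tau,T)\le\lambda\sqrt{n\ell T}/150$. Then one run of it, with polynomial overhead, gives an estimator with score at least $1/50$.*

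*Proof.* **The instance.** Let $\nu=\lfloor T/(n\ell)\rfloor$. Draw independent standard Gaussian arrays $\chi^1,\dots,\chi^\nu$ with average $\bar\chi$, and set $Y^r=Y/\sqrt\nu+\chi^r-\bar\chi$. Given the labelling, these arrays are independent with law $\mathcal N(\lambda X/\sqrt\nu,I)$. The signs $g^r_{\mathsf e}=\mathrm{sign}(Y^r_{\mathsf e})$ are therefore conditionally independent with mean $\beta X_{\mathsf e}$, where
$$\beta=\Pr\big[|\mathcal N(0,1)|\le\lambda/\sqrt\nu\big]\ge\lambda/(2\sqrt\nu).$$

For each $r\in[\nu]$ and $j\in J$, run an episode of $\ell$ rounds of (3) from the state $e_j$. Take $\gamma_t=0$ except in the last round of an episode, where $\gamma_t=1$ resets the state to the next source. In round $i$ of the episode the cost is $-\sum_{a\in V}g^r_{j,i,a}u(a)$. Leftover rounds have zero cost.

Let $\hat u_{j,i,a}$ be the controller's $u(a)$ in round $i$ of the episodes started at $j$, averaged over $r$.

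**The comparator.** For each label $z$, let $s(z)$ be a target $a$ with $\Lambda_a=\{z\}$ if there is one. Otherwise let $s(z)$ be a spare state reserved for $z$. These $n$ states are distinct. Define a map $F$ on states as follows.

- It sends $s(z)$ to $s(z+1)$.
- It sends a source $j$ with $\Lambda_j\ne\emptyset$ to $s(z_j+1)$, where $z_j$ is the first element of $\Lambda_j$.
- It sends every other state to $\bot$.

View $F$ as a matrix and put $K=(1-1/\ell)F+\ell^{-1}e_\bot\mathbf 1^\top$. On (3) the closed loop is $K$ itself. It mixes in time $3\ell$, because $2(1-1/\ell)^{3\ell}<1/4$.

In round $i$ of an episode started at $j$, this policy plays $K^ie_j$. If $\Lambda_j\neq\emptyset$, this control puts mass $(1-1/\ell)^i\ge1/4$ on $s(z_j+i)$. By admissibility,
$$\mathbb E\sum_{a\in V}(K^ie_j)(a)\,X_{j,i,a}\ge\tfrac14\cdot0.6\cdot0.3\ge\tfrac1{25}.$$

**The regret.** Given the labelling, the signs of a round are independent of both the controller's and the comparator's control in that round. Hence
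$$\mathrm{Reg}(d,\tau,T)\ge\beta\nu n\ell\,\big(\tfrac1{25}-\text{score}\big).$$
Since $\nu\ge T/(2n\ell)$, we have $\beta\nu n\ell\ge\lambda\sqrt{n\ell T}/3$. So the score is at least $\frac1{25}-\frac1{50}$. ∎

### C.2 Proof of Theorem 12

Put $m=\lfloor\sqrt{\tau/3}\rfloor$, $\ell=m^2$, $W=\lfloor(d-1)/(3\ell)\rfloor$ and $\lambda=1/(12\sqrt{\ln d})$. For large $d$ we have $n=W\ell\ge d/7$ and $\ell\ge\tau/4$.

Suppose a polynomial-time controller has $\mathrm{Reg}(d,\tau,T)\le\lambda\sqrt{n\ell T}/150$ for infinitely many $d$. We construct a test that contradicts the conjecture.

**Encoding a graph in the triples.** Each state will stand for $m$ vertices of the graph, and the delay $i$ will determine which pair of vertices is meant. This lets the graph have many more vertices than the system has states. It is the reason the argument reaches $\tau\approx d^{2/3}$ and does not stop at $\sqrt d$.

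Split $V$ into $m$ equal parts, and let $r(a)\in\mathbb Z_m$ index the part containing $a$. Define
$$\mathsf L=\{(j,p):j\in J,\ 0\le p<m\},\qquad \mathsf R=\{(a,p'):a\in V,\ p'\in\mathbb Z_\ell,\ p'\equiv r(a)\ (\mathrm{mod}\ m)\}.$$
Both sets have $N=nm$ elements. Identify $[\ell]$ with $\mathbb Z_\ell$. The map
$$\big((j,p),(a,p')\big)\longmapsto(j,\ p'-p,\ a)$$
is a bijection from $\mathsf L\times\mathsf R$ to the triples, because $p$ is determined by $p\equiv r(a)-i\pmod m$. From now on we identify triples with edges of the complete bipartite graph on $\mathsf L\cup\mathsf R$.

Let $h=Wm=n/m$. Draw independent sets $S_1,\dots,S_W\subseteq\mathsf L\cup\mathsf R$, each containing every vertex independently with probability $1/h$. Put $\Lambda_s=\{(c,p):(s,p)\in S_c\}$. Then $X_{\mathsf e}=1$ exactly when both ends of $\mathsf e$ lie in a common set $S_c$.

Each state has $h$ possible labels, and each label is possible for exactly $h$ targets. Thus $\Pr[\Lambda_j\neq\emptyset]\ge1-1/e>0.6$. A given label is the only label of some target with probability
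$$1-\Big(1-\tfrac1h\big(1-\tfrac1h\big)^{h-1}\Big)^h\ge1-e^{-1/e}>0.3 .$$
So the labelling is admissible.

The input graph has vertex set $\mathsf L\cup\mathsf R$. In the planted case its clique is $S_1$, of expected size $2N/h=2\ell$. We have $\ell^2/N=\ell^{3/2}/n\le7d^{-3\varepsilon/2}$ and $N\le d^2$. Hence $2\ell\le(2N)^{1/2-\varepsilon/4}$ for large $d$, and the conjecture applies.

**Turning signs into Gaussians.** Let $\mathsf Q=\mathcal N(0,1)$. Let $\mathsf P$ be $\mathcal N(\lambda,1)$ conditioned on being at most $1/(3\lambda)=4\sqrt{\ln d}$. The conditioning removes mass at most $d^{-4}$. Below the cutoff, the likelihood ratio of $\mathcal N(\lambda,1)$ to $\mathsf Q$ is at most $e^{1/3}$. So $\mathsf P\le2\mathsf Q$.

Map the sign $+1$ to a sample from $\mathsf P$, and the sign $-1$ to a sample from $2\mathsf Q-\mathsf P$. A fair sign then becomes exactly a sample from $\mathsf Q$.

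**The test.** Let $b=1/120$. Let $E\in\{\pm1\}^{\mathsf L\times\mathsf R}$ be the signed adjacency matrix of the input between the two sides.

1. Sample $S_2,\dots,S_W$. In a copy of $E$, set to $+1$ every edge that lies inside one of these sets.
2. Convert the signs to Gaussians independently, and run the estimator of Lemma 19.
3. For each $(j,i)$ select at most one edge, choosing $(j,i,a)$ with probability $\hat u_{j,i,a}$. For $x\in\mathsf L$, let $\mathsf N_x\subseteq\mathsf R$ be its neighbours along selected edges. Note that $|\mathsf N_x|\le\ell$.
4. Accept if, for some $x$, at least $\ell/4$ vertices $x'\in\mathsf L$ satisfy $\sum_{y\in\mathsf N_x}E_{x'y}\ge b\ell/2$.

**The null case.** Let $E^0$ be the matrix of fair signs before any clique is planted. Let $\mathcal D$ be the following event: for *every* $\mathsf N\subseteq\mathsf R$ with $|\mathsf N|\le\ell$, fewer than $\ell/4$ rows $x'$ have $|\sum_{y\in\mathsf N}E^0_{x'y}|\ge b\ell/2$. By Hoeffding's inequality, independence of the rows and a union bound,
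$$\Pr[\mathcal D^c]\le(N+1)^\ell\big(2Ne^{-b^2\ell/8}\big)^{\lceil\ell/4\rceil}=o(1),$$
since $\ell/\ln N\to\infty$. In the null case $E=E^0$, so the test rejects on $\mathcal D$.

**The planted case.** Given $S_1,\dots,S_W$, the signs after step 1 equal $+1$ where $X_{\mathsf e}=1$, and are independent and fair elsewhere. There are at most $d^3$ entries. So the estimator's input is within total variation $1/d$ of $\mathcal N(\lambda X,I)$. By Lemma 19, the expected number of selected edges with $X_{\mathsf e}=1$ is at least $(1/50-1/d)n\ell\ge2bn\ell$.

The conditional law of the selected edges depends on $S_1,\dots,S_W$ only through $X$. The sets are identically distributed and independent, and $X$ is symmetric in them. Therefore the expected number of selected edges inside $S_1$ is at least $2bn\ell/W=2b\ell^2$.

Let $k=|S_1\cap\mathsf L|$, so that $\mathbb Ek=\ell$ and $\mathbb Ek^2\le2\ell^2$. Let $\mathcal E$ be the event that $|\mathsf N_x\cap S_1|\ge b\ell$ for some $x$. The number of selected edges inside $S_1$ is at most $k\ell(b+\mathbf 1_{\mathcal E})$. By Cauchy–Schwarz,
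$$2b\ell^2\le b\ell^2+\ell^2\sqrt{2\Pr[\mathcal E]},\qquad\text{so}\qquad\Pr[\mathcal E]\ge b^2/2 .$$
Also $k\ge\ell/2$ with probability $1-o(1)$.

Suppose that $\mathcal E$, $\mathcal D$ and $k\ge\ell/2$ all hold, and let $x$ witness $\mathcal E$. For $x'\in S_1\cap\mathsf L$,
$$\sum_{y\in\mathsf N_x}E_{x'y}=|\mathsf N_x\cap S_1|+\sum_{y\in\mathsf N_x\setminus S_1}E^0_{x'y}.$$
By $\mathcal D$, this is at least $b\ell/2$ for all but fewer than $\ell/4$ of these $k$ vertices. So the test accepts. Its advantage is at least $b^2/2-o(1)$ for infinitely many sizes.

Finally, the test runs in polynomial time. The controller sees only signs, so sampling the Gaussians to polynomially many bits changes its input law negligibly. The graph size and the expected clique size determine $\ell$ and $n$. The test can try all of the polynomially many compatible triples $(d,\tau,T)$, since in the null case every trial rejects on the same event $\mathcal D$. This contradicts the conjecture. ∎

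### C.3 Proof of Theorem 13

Put $\ell=\lfloor\min\{\tau,d-1\}/3\rfloor$ and $W=\lfloor(d-1)/(3\ell)\rfloor$. Then $n\ge d/7$ and $\ell\ge\min\{\tau,d\}/7$.

The *synchronization problem* is the estimation problem of Section C.1 in which each source and target receives one uniformly random label, independently. A *normalized polynomial estimator* is a family of real polynomials $\hat u_{\mathsf e}(Y)$ with $\sum_{\mathsf e}\mathbb E\hat u_{\mathsf e}^2\le n\ell$. Every estimator in the sense of Section C.1 satisfies this inequality.

The labelling is admissible. The hypothesis of (a) gives $\mathrm{Reg}\le7d^{-\varepsilon}\sqrt{n\ell T}=\lambda\sqrt{n\ell T}/150$, so (a) follows from Lemma 19. Part (b) follows from the next lemma.

**Lemma 20.** *If $\lambda\le\frac12(D+1)^{-4}$, then every normalized polynomial estimator of degree $D$ has score at most $\sqrt{2/n}$.*

*Proof.* We use Theorem 2.2 of Schramm and Wein (2022), in the cumulant form of their Section 2.5. For $Y\sim\mathcal N(\lambda X,I)$ and any polynomial $f$ of degree at most $D$, it states that $\mathbb E[f(Y)X_{\mathsf e}]^2\le\mathbb E[f(Y)^2]\,\sigma_{\mathsf e}^2$, where
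$$\sigma_{\mathsf e}^2=\sum_{k=0}^D\frac{\lambda^{2k}}{k!}\sum_{\mathsf e_1,\dots,\mathsf e_k}\mathrm{cum}(X_{\mathsf e},X_{\mathsf e_1},\dots,X_{\mathsf e_k})^2 .$$
We claim that, for every $k\ge1$,
$$\sum_{\mathsf e_1,\dots,\mathsf e_k}\mathrm{cum}(X_{\mathsf e_1},\dots,X_{\mathsf e_k})^2\le k^{4k}\ell.\tag{5}$$

Write $\mathsf e_s=(j_s,i_s,a_s)$ and first fix the pairs $(j_s,a_s)$. They form a bipartite multigraph on some number $v\ge2$ of states. If it is disconnected, the cumulant vanishes by independence. Otherwise expand over partitions $\Pi$ of $[k]$:
$$\mathrm{cum}(X_{\mathsf e_1},\dots,X_{\mathsf e_k})=\sum_\Pi(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{I\in\Pi}\mathbb E\prod_{s\in I}X_{\mathsf e_s}.$$

Let $\mathrm{rk}(I)$ be the size of a spanning forest of the edges in a block $I$. The moment of $I$ equals $n^{-\mathrm{rk}(I)}$ for $\ell^{\,\mathrm{rk}(I)}$ choices of its delays, and is zero for the others. By connectivity, $\sum_{I\in\Pi}\mathrm{rk}(I)\ge v-1$. So each product of moments, viewed as a vector indexed by $(i_1,\dots,i_k)$, has squared Euclidean norm at most $(\ell/n^2)^{v-1}$. Since $\sum_\Pi(|\Pi|-1)!\le k^k$, the triangle inequality bounds the sum of squared cumulants over all delays by $k^{2k}(\ell/n^2)^{v-1}$.

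There are at most $k^{2k}$ patterns of equalities among the $j_s$ and among the $a_s$. A pattern with $v$ distinct states has at most $n^v$ realizations. Finally,
$$n^v(\ell/n^2)^{v-1}=n(\ell/n)^{v-1}\le\ell .$$
This proves (5).

For $1\le k\le D+1$ we have $k^{4k}\le(D+1)^{8(k-1)}$. Hence
$$\sum_{\mathsf e}\sigma_{\mathsf e}^2\le\ell\sum_{k=1}^{D+1}\lambda^{2(k-1)}k^{4k}\le\ell\sum_{k\ge1}4^{-(k-1)}\le2\ell .$$
By Cauchy–Schwarz, the score is at most $\frac1{n\ell}\sqrt{2\ell}\sqrt{n\ell}=\sqrt{2/n}$. ∎

### C.4 Proof of Proposition 14

(a) Use $\gamma_t=1$ to place the state at each of $e_3,\dots,e_d$ in $\nu=\lfloor T/(d-2)\rfloor$ rounds. In these rounds the cost is $\pm(u(1)-u(2))$ with independent fair signs, and in any remaining rounds it is zero. Every controller has expected cost zero.

Consider the policy that sends each state $j\ge3$ to whichever of the states $1,2$ is better in hindsight, and sends states $1,2$ to state $1$. It mixes in two steps. By Khintchine's inequality, its expected cost is at most $-(d-2)\sqrt{\nu/2}=-\Omega(\sqrt{dT})$.

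(b) Take $A=I$ and $B=e_2\mathbf 1^\top$. Without perturbations, $x_{t+1}(1)=(1-\|u_t\|_1)\,x_t(1)$. So every linear policy mixes in three steps.

Split time into blocks of three rounds, and reset the state to $e_1$ at the start of each block. Let $1-s_1$ and $1-s_2$ be the strengths used in the first two rounds of a block. Then $s_1$ and $s_2$ are affine functions of the state and control in round two, and $s_1s_2$ equals $x(1)$ in round three. Charge
$$\pm(s_1-\tfrac14)\pm(s_2-\tfrac14)\ \text{ in round two},\qquad \pm(s_1s_2-\tfrac18)\ \text{ in round three},$$
and nothing in the other rounds.

For any signs, the costs of the policies with strengths $1/2$ and $1$ sum to zero. Against a deterministic controller, the adversary can fix the signs in advance, round by round, so that all three terms are nonnegative. Since $|s_1s_2-\frac1{16}|\le|s_1-\frac14|+|s_2-\frac14|$, the controller pays at least $1/16$ per block. ∎

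## Appendix D. Discussion

For $\tau>d^{2/3}$, the optimality of the polynomial-time rate rests on Theorem 13. That theorem is evidence of hardness, not a reduction from a standard conjecture. Under planted clique alone, the best polynomial-time exponent of $d$ against all linear policies lies in $[5/6,1]$.

The computational lower bounds have $\kappa=1$, so they do not determine the joint dependence on $\kappa$ and $\tau$. Theorem 12 concerns horizons polynomial in $d$. Some such restriction is needed, because a running time of $\mathrm{poly}(d,T)$ is no longer polynomial in $d$ for very long horizons.

The semidefinite controller solves large convex programs in every round. Whether regret $\tilde O(d\sqrt{\kappa T})$ is possible in time $\mathrm{poly}(d,\log T)$ per round is not settled here.
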